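# A Dichotomy for Restoring Stability After a Valuation Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to repair a stable partition of an additively separable hedonic game after one valuation changes, moving as few of the $n$ agents as possible. We consider Nash, individual, contractual Nash, and contractual individual stability, with and without symmetry. For every fixed finite set of valuation values, we prove a dichotomy. Either a constant number of moves always suffices, or the problem is NP-complete, W[2]-complete in the number of moves, and NP-hard to approximate within $n^{1-\varepsilon}$. In the hard cases, unless FPT = W[2], no polynomial-time algorithm has ratio $n/g(n)$ for any computable, nondecreasing, unbounded $g$. We also prove NP-completeness and $n^{1-\varepsilon}$-inapproximability for the values $\{-\beta(n),0,\alpha(n)\}$, for all positive polynomial-time computable $\alpha$ and $\beta$. This removes the assumption $\alpha\le\beta$ from the main theorem of Frank, Novaković, and Romen and improves their logarithmic inapproximability bound.

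## 1 Introduction

Teams often outlast the opinions on which they were built. When one member revises her view of another, a stable division into teams may become unstable. Since reassigning people is costly, one would like a new stable division close to the old one.

Frank, Novaković, and Romen [2026] formalized this task for additively separable hedonic games (ASHGs). They considered Nash stability (NS), individual stability (IS), contractual Nash stability (CNS), and contractual individual stability (CIS). Their main theorem states that deciding whether a nearby stable partition exists is NP-complete after a single update, for valuations in $\{-\beta(n),0,\alpha(n)\}$. For NS and CNS, it assumes $\alpha(n)\le\beta(n)$. They deduce a logarithmic lower bound on the approximation ratio.

Two questions remain. Which valuation values make repair hard? And when it is hard, can one still find a reasonably short repair? We answer both for every fixed finite set of values.

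## 2 Our Contribution

Four stability notions, each with and without symmetry, give eight problems. Theorem 1 classifies all eight for every finite set $V\subset\mathbb Q$ of allowed values; see Table 1. In particular, NS and IS are hard without negative values, even for $V=\{0,1\}$ or $V=\{100,101\}$.

| Signs occurring in $V$ | NS, IS (both settings) | CNS, CIS (non-symmetric) | CNS, CIS (symmetric) |
|---|---|---|---|
| no positive value | P | P | P |
| $+$ | hard | P | P |
| $0,+$ | hard | hard | P |
| $-,+$ | hard | hard | P |
| $-,0,+$ | hard | hard | hard |

*Table 1: The classification for fixed finite $V$ with $|V|\ge2$.*

In every hard case, it is NP-hard to tell whether $n^\varepsilon$ moves suffice or a constant fraction of all agents must move. Exhaustive search achieves ratio $n/j$ in time $n^{O(j)}$ once some stable partition is available. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor.

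Theorem 2 treats the values $\{-\beta(n),0,\alpha(n)\}$. It shows that all eight problems are NP-hard to approximate within $n^{1-\varepsilon}$, with no relation assumed between $\alpha$ and $\beta$.

## 3 Related Work

Hedonic games go back to Drèze and Greenberg [1980]. Bogomolnaia and Jackson [2002] studied ASHGs and showed that symmetric ones have Nash stable partitions.

The closest work is Frank et al. [2026]. Besides the results above, they prove NP-completeness for several classes without zero valuations:

- NS and IS with values $\{-1,1\}$, $\{-1,n\}$, or $\{-n,1\}$;
- IS with values $\{-\beta,\alpha\}$, where $\alpha\ge\beta$;
- non-symmetric CNS and CIS with values $\{-\beta,\alpha\}$;
- symmetric CNS with unbounded nonzero values.

For symmetric games without zeros, they bound the repair distance by 3 for CIS, and by 4 for CNS if there is only one negative value.

We borrow three ideas from them. Constraints are agents who must be kept out of an attractive coalition. A directed cycle of agents falls apart once it is cut (their Example 2). In symmetric games without zeros, contractual repair can be analyzed by counting the singletons who move.

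Boehmer, Bullinger, and Kerkmann [2025] study whether stability can be reached within a given number of deviations. Our moves need not be deviations. Bredereck et al. [2020] study the repair of stable matchings and obtain W[1]-hardness for a single change when ties are allowed.

Replicating clauses is a standard way to obtain $n^{1-\varepsilon}$ gaps; see Halldórsson [1993]. It loses a factor equal to the number of clauses. Our constructions avoid this loss by letting any one violated constraint displace the same large group of agents.

## 4 Model

### 4.1 Hedonic Games

An ASHG $G=(N,v)$ has $n$ agents and rational valuations $v_i(j)$ for $i\ne j$. Agent $i$ values a set $C$ at $\sum_{j\in C\setminus\{i\}}v_i(j)$. Her *utility* in a partition $\pi$ is her value for her coalition $\pi(i)$.

Agent $i$ *likes* $j$ if $v_i(j)>0$ and *dislikes* $j$ if $v_i(j)<0$. The game is *symmetric* if $v_i(j)=v_j(i)$ for all $i\ne j$. We then speak of *friends* and *enemies*.

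### 4.2 Stability

An agent is *locked* if another member of her coalition likes her, and *free* otherwise. A *move* takes one agent to another, possibly empty, coalition. It is

- an NS deviation if it strictly increases her utility;
- an IS deviation if, in addition, nobody in the new coalition dislikes her;
- a CNS deviation if it is an NS deviation of a free agent;
- a CIS deviation if it is both an IS and a CNS deviation.

A partition is $X$ if it admits no $X$ deviation. Thus NS implies IS and CNS, and each of these implies CIS.

### 4.3 Problem Statement

The distance $d(\pi,\pi')$ is the least number of moves leading from $\pi$ to $\pi'$. Equivalently, label the coalitions of $\pi$ distinctly. Then $d(\pi,\pi')$ is the least number of agents who must be relabeled to obtain $\pi'$, with new labels allowed. We always fix such a relabeling and call the other agents *unmoved*. Two unmoved agents share a coalition in $\pi'$ exactly when they do in $\pi$.

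> **$X$-Altered.**
> **Input:** An ASHG $G$, an $X$ partition $\pi$ of $G$, a game $G'$ that differs from $G$ in at most one valuation, and $\kappa\in\mathbb N$.
> **Question:** Does $G'$ have an $X$ partition $\pi'$ with $d(\pi,\pi')\le\kappa$?

In **$X$-Sym-Altered**, both games are symmetric and differ on at most one pair of agents. These are the problems $X$-1-1-Altered and $X$-1-1-Sym-Altered of Frank et al. Restrictions on the values apply to both games.

Let $\mathrm{OPT}$ be the least distance from $\pi$ to an $X$ partition of $G'$, or $\infty$ if there is none. A *$\rho$-approximation* returns an $X$ partition of $G'$ at distance at most $\rho\cdot\mathrm{OPT}$ whenever $\mathrm{OPT}$ is finite. A ratio is *sublinear* if it has the form $n/g(n)$ with $g$ computable, nondecreasing, and unbounded.

## 5 Results

**Theorem 1.** *Fix one of the eight problems and a finite nonempty set $V\subset\mathbb Q$ of allowed values. Call $V$ hard in the following cases:*

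- *for NS and IS, with or without symmetry, if $|V|\ge2$ and $\max V>0$;*
- *for CNS-Altered and CIS-Altered, if $\min V\le0<\max V$;*
- *for CNS-Sym-Altered and CIS-Sym-Altered, if $0\in V$ and $\min V<0<\max V$.*

*If $V$ is not hard, then $\mathrm{OPT}$ is bounded by a constant depending only on $V$, and a closest stable partition can be found in polynomial time. If $V$ is hard, the following hold.*

1. *The problem is NP-complete, and W[2]-complete with parameter $\kappa$.*
2. *There is $c>0$ such that, for every $\varepsilon\in(0,1)$, distinguishing $\mathrm{OPT}\le n^\varepsilon$ from $\mathrm{OPT}\ge cn$ is NP-hard.*
3. *Unless FPT = W[2], no polynomial-time approximation has a sublinear ratio.*
4. *Under ETH, no algorithm that is given $j\le n$ computes an $(n/j)$-approximation in time $f(j)\,n^{o(j)}$, for any computable $f$.*

**Theorem 2.** *Let $\alpha,\beta:\mathbb N\to\mathbb Q_{>0}$ be polynomial-time computable. With values in $\{-\beta(n),0,\alpha(n)\}$, each of the eight problems is NP-complete and NP-hard to approximate within $n^{1-\varepsilon}$, for every $\varepsilon\in(0,1)$. Unless FPT = W[1], none has a polynomial-time approximation with a sublinear ratio.*

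We begin with three auxiliary lemmas, proved in Appendix A. The first gives the matching upper bounds.

**Lemma 1.**

*(a) All eight problems are in NP and can be solved by testing $n^{O(\kappa)}$ partitions.*

*(b) For fixed finite $V$, they are in W[2].*

*(c) For fixed finite $V$, given $j\le n$ and any $X$ partition of $G'$, an $(n/j)$-approximation can be computed in time $n^{O(j)}$. If $G'$ is symmetric or $X=\mathrm{CIS}$, an $X$ partition can be found in polynomial time.*

We reduce from two problems. *Set Cover* asks whether at most $k$ members of a family $\mathcal S$ cover a universe $U$. It is NP-hard and W[2]-hard, and under ETH it has no $f(k)|I|^{o(k)}$-time algorithm on instances $I$ [Chen et al., 2006; Cygan et al., 2015, Chapters 13–14]. We assume $1\le k\le|\mathcal S|$ and $\bigcup\mathcal S=U\ne\emptyset$.

*Multicolored Independent Set* asks whether a graph with vertex classes $O_1,\dots,O_k$ has an independent set meeting every class. It is NP-hard and W[1]-hard [Cygan et al., 2015]. We assume that no vertex is isolated, which can be arranged by doubling every vertex and making each class a clique.

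A *gap reduction with stretch $s$* receives an instance $I$ of one of these problems and any integer $p$ exceeding a fixed polynomial in $|I|$. In time polynomial in $p$, it outputs $(G,\pi,G')$ with $p\le n\le sp$ such that

$$\mathrm{OPT}\le2k+2\ \text{ if $I$ is a yes-instance},\qquad \mathrm{OPT}\ge p\ \text{ otherwise}.\tag{1}$$

A problem has a *linear gap* if it has a gap reduction from Set Cover with constant stretch.

**Lemma 2.** *A problem with a linear gap is NP-hard and W[2]-hard, and satisfies items 2–4 of Theorem 1. The lower bounds of Theorem 2 follow from a linear gap, and also from a gap reduction from Multicolored Independent Set with stretch $2(k+2)$.*

Most of our reductions pass through a formula.

**Lemma 3.** *From an instance $I$ of either problem, one can compute in polynomial time a CNF formula $\varphi$ with a distinguished clause $e_0$ as follows. The all-false assignment $\sigma_0$ satisfies every clause except $e_0$. If $I$ is a yes-instance, $\varphi$ has a satisfying assignment with at most $k+1$ true variables. Otherwise, $\varphi$ is unsatisfiable.*

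Throughout, $\varphi$ has $r$ variables, $\Lambda$ is its set of $2r$ literals, and $E$ is its set of $m$ clauses. The literals true under $\sigma$ form the set $\Lambda_\sigma$.

Each construction from $\varphi$ defines a partition $\pi_\sigma$ for every assignment $\sigma$, such that flipping a variable takes a constant number of moves. The starting partition is $\pi=\pi_{\sigma_0}$. We verify two properties.

- *Stability:* $\pi$ is stable in $G$, and $\pi_\sigma$ is stable in $G'$ whenever $\sigma$ satisfies $\varphi$.
- *Soundness:* if $G'$ has a stable partition at distance less than $p$ from $\pi$, then $\varphi$ is satisfiable.

If a flip takes two moves, these properties give (1). In Theorem 6, a flip takes $2t$ moves for a constant $t$. We therefore allow the bound $t(2k+2)$ in (1), for any constant $t$, and prove Lemma 2 in this generality.

## 6 Hard Valuation Sets

### 6.1 CNS and CIS in Symmetric Games

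In this subsection, the values are $-\beta,0,\alpha$, and unlisted pairs have value $0$. Put $\tau=\lceil\alpha/\beta\rceil$.

**Lemma 4.** *In a CIS partition, a free agent has no enemy in her coalition, and every coalition containing a friend of hers contains an enemy of hers. In a CNS partition, every such coalition contains at least $\tau$ of her enemies.*

*Proof.* A free agent has no friend in her coalition. If she had an enemy there, she would leave to be alone. Hence her utility is $0$. A coalition with a friend and fewer than $\tau$ enemies has positive value for her. If it contains no enemy, nobody objects to her joining. ∎

Agents without friends are always free. We use them to keep other agents apart.

**Theorem 3.** *Let $p\ge2r+4m+4$ and $n\ge4p$. Let $X=\mathrm{CIS}$, or let $X=\mathrm{CNS}$ and $\tau\le n/2$. From $\varphi$, one can construct in polynomial time an instance of $X$-Sym-Altered with exactly $n$ agents and values in $\{-\beta,0,\alpha\}$ that satisfies (1).*

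*Proof.* **Case 1: $X=\mathrm{CIS}$ or $\tau=1$.** Take the agents $\Lambda\cup E$. For each $j\in E\cup\{*\}$, add a *hub* $w_j$, a *partner* $w'_j$, and a *guard* $h_j$. Divide the remaining agents evenly into *pools* $P_1$ and $P_2$. Each pool has at least $p+m+1$ agents.

The friends in $G'$ are

- $w_j$ and each agent of $\{w'_j\}\cup P_1$, for every $j$;
- $w_e$ and each agent of $P_2$, for $e\in E$;
- $w_*$ and each clause.

The enemies are

- complementary literals;
- each clause and each of its literals;
- $h_j$ and each agent of $P_1\cup\{w_i:i\ne j\}$, for every $j$;
- each agent of $P_2$ and each agent of $E\cup\{h_*\}$.

In $G$, the agents $e_0$ and $w'_*$ are enemies as well. The partition $\pi_\sigma$ consists of $\{w_*,w'_*,h_*\}\cup\Lambda_\sigma$, the sets $\{w_e,w'_e,h_e,e\}$ for $e\in E$, and singletons.

*Stability.* Hubs and partners are locked, and all other agents have utility $0$. Literals and guards have no friends. For a pool agent or a clause, any coalition containing a friend contains exactly one friend and at least one enemy. For a clause, this enemy is a true literal, or $w'_*$ in the case of $e_0$ in $G$. The partitions are therefore CIS, and they are CNS if $\alpha\le\beta$.

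*Soundness.* Let $\pi'$ be CIS in $G'$ with $d(\pi,\pi')<p$. Each pool has more than $m+1$ unmoved agents, all in different coalitions. So each pool has an agent who is with no hub and is thus free.

Apply Lemma 4 to a free agent of $P_1$. The coalition of every hub $w_j$ contains a guard. Guards have no friends, so this guard is $h_j$ and the coalition contains no other hub.

Now apply Lemma 4 to a free agent of $P_2$. Each of the $m$ distinct coalitions $\pi'(w_e)$ contains a clause, because $h_*$ is in $K=\pi'(w_*)$. This accounts for all clauses. Hence every clause is outside $K$, is free, and has an enemy in $K$.

The guard $h_*$ excludes $P_2$ from $K$. Thus $K$ contains a literal of every clause. Literals have no friends, so $K$ contains no complementary pair, and $\varphi$ is satisfiable.

**Case 2: $X=\mathrm{CNS}$ and $2\le\tau\le n/2$.** Take the agents $\Lambda\cup E\cup\{w,w',h\}$ and a set $R$ of $\tau-1$ agents. The remaining agents form a pool $P$, and $|P|\ge p$.

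In $G'$, agent $w$ is a friend of everyone in $\{w'\}\cup E\cup P$. The enemies are

- complementary literals;
- each clause and each of its literals;
- each agent of $R$ and each agent of $E\cup P$;
- $h$ and each agent of $P$.

In $G$, the agents $e_0$ and $w'$ are enemies as well. The partition $\pi_\sigma$ consists of $\{w,w',h\}\cup R\cup\Lambda_\sigma$ and singletons.

*Stability.* Agents $w$ and $w'$ are locked, and the others have utility $0$. Each agent of $E\cup P$ has at least $\tau$ enemies in the coalition of her only friend. Nobody else has a friend.

*Soundness.* Suppose that $\varphi$ is unsatisfiable. Let $\pi'$ be CNS in $G'$ and put $K=\pi'(w)$. Since $K$ contains no complementary literals, some clause $e$ has no literal in $K$. She has at most $\tau-1$ enemies there, so $e\in K$ by Lemma 4.

It follows that $R\cap K=\emptyset$. Each pool agent then has at most one enemy in $K$, so $P\subseteq K$. The agents of $P\cup\{w\}$ lie in different coalitions of $\pi$, which gives $d(\pi,\pi')\ge p$. ∎

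For larger $\tau$, we arrange that no nearby coalition is large enough to deter a free agent.

**Theorem 4.** *For all $\alpha,\beta$ as in Theorem 2, CNS-Sym-Altered with values in $\{-\beta(n),0,\alpha(n)\}$ has a gap reduction from Multicolored Independent Set with stretch $2(k+2)$.*

*Proof.* Set $n=2(k+2)p$ and evaluate $\alpha$ and $\beta$ at $n$. If $\tau\le n/2$, use Lemma 3 and Theorem 3. Assume from now on that $\tau>n/2$.

Call a partition *settled* if every agent who has a friend is with one, and no agent without friends is with an enemy. Settled partitions are CNS. By Lemma 4, a CNS partition whose coalitions have at most $n/2$ members is settled.

Let the graph have vertex set $O=O_1\cup\dots\cup O_k$ and edge set $F$, and let $p\ge|O|+|F|+3$. Take the agents $O\cup F\cup\{f,y,y'\}$ and sets $P_1,\dots,P_k,R$ of $p$ agents each. Add agents neutral to everyone until there are $n$.

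The friends in $G'$ are

- each edge and each of its endpoints;
- each agent of $P_i$ and each agent of $O_i\cup\{f\}$, for every $i$;
- $f$ and $y$.

Each agent of $R$ is an enemy of everyone in $F\cup\{y\}$. In $G$, the agents $y$ and $y'$ are friends as well. Let $\pi$ consist of

$$\{f\}\cup P_1\cup\dots\cup P_k\cup R,\qquad O\cup F,\qquad\{y,y'\},$$

and singletons. It is settled in $G$.

Given an independent set with one vertex per class, move its vertices to the first coalition and move $f$ to the third. These $k+1$ moves give a settled partition of $G'$.

Conversely, let $\pi'$ be CNS in $G'$ with $d(\pi,\pi')<p$. Its coalitions have at most $(k+2)p=n/2$ members, so it is settled. Let $K\in\pi'$ contain the unmoved members of the first coalition. It meets $R$ and every $P_i$.

Since $K$ meets $R$, it contains neither an edge nor $y$. The only friend of $y$ is $f$, so $f\notin K$. Since $K$ meets $P_i$, it must then contain a vertex of $O_i$. Finally, every edge is with one of its endpoints outside $K$. Hence $K\cap O$ is an independent set meeting every class. ∎

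### 6.2 CNS and CIS in Non-Symmetric Games

**Theorem 5.** *For all rationals $a\le0<b$, CNS-Altered and CIS-Altered with values in $\{a,b\}$ have a linear gap.*

*Proof.* We specify who likes whom. All other valuations equal $a$.

**Case 1: $a=0$.** Here CNS and CIS coincide. Let $p\ge2(r+m)$. The agents are $\Lambda\cup E$, two *roots* $w^+$ and $w^-$, a set $Y$ of $2p$ *sensors*, a set $Q=\{q_0\}\cup\{q_y:y\in Y\}$, and a set $Z$ of $3p$ agents.

A *conflict* is a pair of complementary literals or a pair $\{e,w^-\}$ with $e\in E$. Assign one conflict to each sensor so that each of the $r+m$ conflicts is used at least three times. In $G'$,

- each agent of $Q\cup\Lambda\cup E$ likes all of $Z$;
- each sensor likes all of $Q$ and both members of her conflict;
- both roots like all literals;
- each literal likes the clauses containing it.

In $G$, the root $w^+$ also likes $e_0$. The partition $\pi_\sigma$ consists of the pairs $\{y,q_y\}$ and the sets

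$$Z\cup\{q_0\},\qquad\{w^+\}\cup\Lambda_\sigma\cup E,\qquad\{w^-\}\cup(\Lambda\setminus\Lambda_\sigma).$$

*Stability.* Literals, clauses, and the agents $q_y$ are locked; in $G$, clause $e_0$ is locked by $w^+$. Each agent of $Z\cup\{q_0\}$ is with everyone she likes. A root has utility at least $rb$ and values no other coalition above $rb$. A sensor has utility $b$, and no coalition contains two agents she likes.

*Soundness.* Let $\pi'$ be CNS in $G'$ with $d(\pi,\pi')<p$. A move affects at most two coalitions, so some pair $\{y,q_y\}$ is still a coalition. Nobody likes a sensor, so this $y$ is free with utility $b$. Hence the agents of $Q$ lie in $2p+1$ different coalitions.

Some coalition $Z'$ contains more than $2p$ agents of $Z$. An agent of $Q\cup\Lambda\cup E$ outside $Z'$ likes fewer than $p+m\le2p$ members of her coalition. She prefers $Z'$ and must therefore be locked.

Only the $2p$ sensors can lock agents of $Q$. Thus $Z'$ contains an agent of $Q$, and each of the other $2p$ coalitions meeting $Q$ contains exactly one sensor.

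Let $F$ be a conflict. Its sensors lie in at least three different coalitions, so one of them is with no member of $F$ and has utility $b$. Consequently, no coalition contains two agents of $Q\cup F$.

Every literal and every clause belongs to a conflict. She is therefore with no agent of $Q$, and hence neither in $Z'$ nor with a sensor. So each clause is locked by one of its literals, who is in turn locked by a root. This root is not $w^-$, which conflicts with the clause. Thus $\pi'(w^+)$ contains a literal of every clause and no complementary pair, and $\varphi$ is satisfiable.

**Case 2: $a<0$.** After scaling, the values are $-\beta$ and $\alpha$ for positive integers $\alpha,\beta$. We reduce directly from Set Cover. By adding copies of an element, assume that $\alpha$ divides $k+|U|$. Let $p\ge|\mathcal S|+|U|+2$ and $M=(\alpha+3)p$.

The agents are $\mathcal S\cup U\cup\{g,h,o\}$, two pools $P_g,P_h$, and two cyclically ordered *rings* $R_1,R_2$, where

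$$|P_g|=M,\quad |P_h|=\beta M-|\mathcal S|+k,\quad |R_1|=M+\frac{\beta(k+|U|)}{\alpha},\quad |R_2|=\alpha M.$$

In $G'$,

- each ring agent likes her successor;
- each agent of $R_1$ likes all of $\mathcal S$;
- each set likes its elements, and $o$ likes all of $U$;
- each agent of $R_1\cup\mathcal S\cup U$ likes $g$;
- $g$ likes all of $P_g\cup R_1$, and $h$ likes all of $P_h\cup\mathcal S$.

In $G$, one agent of $R_1$ also likes $o$. For $\mathcal C\subseteq\mathcal S$ of size $k$, let $\pi_{\mathcal C}$ consist of

$$R_1\cup\mathcal C\cup U,\qquad R_2\cup P_h\cup\{h\}\cup(\mathcal S\setminus\mathcal C),\qquad P_g\cup\{g\},\qquad\{o\}.$$

Obtain $\pi$ from an arbitrary $\pi_{\mathcal C_0}$ by moving $o$ to the first coalition. Then $d(\pi,\pi_{\mathcal C})\le2k+1$ for every $\mathcal C$.

*Stability.* Consider $\pi$ in $G$, or $\pi_{\mathcal C}$ in $G'$ for a cover $\mathcal C$. Everyone is locked except $g$, $h$, and, in the latter case, $o$.

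Agent $g$ has utility $\alpha M$. Her value for the first coalition is at most $\alpha|R_1|-\beta(k+|U|)=\alpha M$, and she likes nobody in the remaining ones. Agent $h$ has utility $0$, as does $o$ when alone. Both value the first coalition at no more than $\alpha p-\beta M<0$ and like nobody in the remaining ones. Hence these partitions are CNS.

*Soundness.* Let $\pi'$ be CIS in $G'$ with $d(\pi,\pi')<p$. Let $K_1,K_2,K_3\in\pi'$ contain the unmoved members of the three coalitions of $\pi$, in the order above. Each has more than $M-p$ members.

An agent other than $g$ and $h$ likes at most $p$ agents. In any $K_i$, her utility is at most $\alpha p-\beta(M-2p)<0$. Therefore,

$$\text{every member of }K_1\cup K_2\cup K_3\text{ other than $g$ and $h$ is locked.}\tag{2}$$

Both pools contain unmoved agents, so (2) gives $h\in K_2$ and $g\in K_3$. Each ring $R_i$ has a member in $K_i$, and there a ring agent can be locked only by her predecessor. Hence $R_1\subseteq K_1$ and $R_2\subseteq K_2$.

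Nobody likes $o$, so she is in no $K_i$. No pool agent can be locked in $K_1$. Thus $K_1\subseteq R_1\cup\mathcal S\cup U$, and all its members like $g$. By (2), $K_3$ contains no set and hence no element. So $g$ is free, with utility at most $\alpha M$. As she has no deviation to $K_1$,

$$\alpha|R_1|-\beta|K_1\setminus R_1|\le\alpha M,\qquad\text{that is,}\qquad|K_1\setminus R_1|\ge k+|U|.$$

Nobody likes $h$, so her utility is nonnegative. If $j$ sets lie outside $K_2$, her utility is at most $\alpha(k-j)$. Hence $K_1$ contains at most $k$ sets, and so it contains all of $U$. By (2), these sets cover $U$.

In both cases, $p\le n=O(p)$. ∎

In both constructions, $G'$ always has a CNS partition. In Case 1, take the grand coalition. In Case 2, take $P_h\cup\{h\}$, $\{o\}$, and one coalition of all other agents. Thus hardness does not come from a possible absence of stable partitions.

### 6.3 NS and IS

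One construction handles any two values of which the larger is positive. It has three coalitions of equal size, each containing many agents who would leave if it shrank.

**Theorem 6.** *Let $a<b$ be rationals with $b>0$. For $X\in\{\mathrm{NS},\mathrm{IS}\}$, both $X$-Altered and $X$-Sym-Altered with values in $\{a,b\}$ have a linear gap.*

*Proof.* Put $t=\lceil b/(b-a)\rceil$, so that $t=1$ if $a\le0$. Fix an integer $\lambda$ with

$$\lambda>\frac{11b}{b-a}\ \text{ if }a\ge0,\qquad\lambda>11+\frac{5b}{|a|}\ \text{ if }a<0.$$

In both cases $\lambda>11$. Let $p\ge2rt+m+t$ and $M=\lambda p$.

Each literal $\ell$ has a block $L_\ell$ of $t$ agents, and $L$ is the union of the blocks. The other agents are the clauses $E$ and four sets of sizes

$$|A|=|B|=M-rt,\qquad|C|=M-m,\qquad|D|=M-1.$$

Thus $n=4M-1$. Let $P$ consist of $p$ agents from each of $A$, $B$, and $C$. Choose $T\subseteq A\setminus P$ of size $t-1$ and an agent $z\in A\setminus(P\cup T)$. Define

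$$N_A=A\cup L\cup E,\quad N_B=B\cup L,\quad N_C=C\cup E,\quad N_D=D\cup P.$$

Two agents are *neighbors* if they lie in a common set $N_K$, except for the pairs between

- $L_\ell$ and $L_{\neg\ell}$, for each literal $\ell$;
- $e$ and $L_\ell$, for each clause $e$ and each $\ell\in e$;
- $e_0$ and $T$.

In $G'$, neighbors value each other at $b$, and all other valuations are $a$. In $G$, the valuation of $e_0$ for $z$ is $a$ instead. For $X$-Sym-Altered, so is the valuation of $z$ for $e_0$. The partition $\pi_\sigma$ consists of

$$A\cup\bigcup_{\ell\in\Lambda_\sigma}L_\ell,\qquad B\cup\bigcup_{\ell\notin\Lambda_\sigma}L_\ell,\qquad C\cup E,\qquad D.$$

The sizes are $M,M,M,M-1$. Flipping a variable takes $2t$ moves.

*Stability.* We show Nash stability. All valuations inside coalitions equal $b$. Agents outside $D$ have utility $b(M-1)$ and cannot gain by joining $D$. Agents in $D$ have utility $b(M-2)$. Nobody gains by being alone.

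Joining a coalition of size $M$ with $j$ members valued at $a$ yields $bM-j(b-a)$. This is at most $b(M-1)$ if $j\ge t$, and at most $b(M-2)$ if $j\ge2t$.

Consider a move to the coalition containing $K\in\{A,B,C\}$. An agent outside $N_K$ has no neighbor in $K\setminus P$, so $j\ge M-2p\ge2t$. A literal agent changing sides meets the opposite block. A clause joining $A$ meets the block of one of her true literals, or $T\cup\{z\}$ in the case of $e_0$ in $G$. These two kinds of moves have $j\ge t$, and no other case remains.

*Soundness.* Let $\pi'$ be IS in $G'$ with $d(\pi,\pi')<p$. Let $W$ consist of $L\cup E\cup P\cup T$ and all moved agents, so $|W|\le5p$.

For $K\in\{A,B,C,D\}$, put $K^\circ=K\setminus W$ and let $K'\in\pi'$ contain $K^\circ$. The four coalitions $K'$ are distinct, and

$$M-6p\le|K^\circ|\le M,\qquad K'\subseteq K^\circ\cup W.$$

All other coalitions lie in $W$. An agent in $N_K$ is a neighbor of every other member of $K^\circ$. An agent outside $N_K$ is a neighbor of none.

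*Step 1: $K'\subseteq N_K$ for each $K$.* Suppose that $i\in K'\setminus N_K$. If $a<0$, her utility is at most $a(M-6p)+5pb<0$, so she leaves to be alone.

If $a\ge0$, her utility is at most $aM+5pb$. She belongs to some $N_J$ with $J\ne K$ and values $J'$ at no less than $b(M-6p)$. This is larger by the choice of $\lambda$, and nobody dislikes her. Both cases contradict stability.

*Step 2: $D\subseteq D'$.* By Step 1, an agent of $D\setminus D'$ has her coalition inside $W$. Her utility is at most $5pb<b(M-6p)$. She is a neighbor of all of $D'$ and would deviate there.

*Step 3: $|A'|=|B'|=|C'|=M$.* Each of these three coalitions $K'$ contains an unmoved agent of $P$. She is a neighbor of all of $D'$ and could obtain at least $b(M-1)$ there. Her utility is at most $b(|K'|-1)$, so $|K'|\ge M$. There are exactly $3M$ agents outside $D$, which forces equality. In particular, $C'=C\cup E$, and hence $A'\subseteq A\cup L$.

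*Step 4: $\varphi$ is satisfiable.* A member of one of $A',B',C'$ has at least $t$ non-neighbors in each of the other two. Otherwise, moving would give her at least $bM-(t-1)(b-a)>b(M-1)$. Nobody would object, since either $a\ge0$, or $t=1$ and all members are her neighbors.

Let $\Lambda'$ be the set of literals whose blocks meet $A'$. The non-neighbors in $B'$ of an agent of $L_\ell\cap A'$ lie in $L_{\neg\ell}$. Hence $L_{\neg\ell}\subseteq B'$, and $\Lambda'$ contains no complementary pair.

The non-neighbors in $A'$ of a clause lie in $T$ or in the blocks of her literals. Since $|T|=t-1$, every clause has a literal in $\Lambda'$. Thus $\varphi$ is satisfiable. ∎

## 7 Bounded Distance and the Dichotomy

**Theorem 7.** *If $V$ is not hard in the sense of Theorem 1, then $\mathrm{OPT}$ is bounded by a constant depending only on $V$.*

*Proof.* If $|V|=1$, nothing changes. Otherwise, let the update concern agents $i$ and $j$. Four cases remain.

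**Case 1: $\max V\le0$.** For all eight problems, a partition is stable exactly when every utility is $0$. Making $i$ a singleton restores this.

**Case 2: CNS or CIS, and $\min V>0$.** A partition is stable exactly when it has no singleton, so $\pi$ stays stable.

**Case 3: symmetric CNS or CIS, and $\min V\ge0$.** A partition is stable exactly when every agent who has a friend is with one. Only $i$ and $j$ can violate this in $G'$. Moving a violating agent to a friend deprives nobody of a friend, so two moves suffice.

**Case 4: symmetric CNS or CIS, and $0\notin V$.** We adapt the argument of Frank et al. [2026, Theorems 4–6]. Let $\mu$ and $\nu$ be the largest and smallest absolute values in $V$. In $(G,\pi)$, every free agent is alone. Let $S$ be the set of agents other than $i$ and $j$ who are alone in $\pi$. By stability, they are pairwise enemies.

First, give a fresh label to each of $i$ and $j$ who is free in $G'$ and not alone. Nobody loses a friend, and all free agents are again alone. Then perform $X$ deviations as long as possible. Each takes a singleton to a coalition with a friend, and nobody leaves a coalition of size at least two. The process therefore ends in an $X$ partition, and only agents of $S\cup\{i,j\}$ move.

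An agent of $S$ can join only a label that $i$ or $j$ holds at some time. For any other label, the first agent to join would have had the same deviation in $(G,\pi)$. Agents $i$ and $j$ hold at most six labels in total.

Suppose that $s\in S$ joins one of these labels after $q$ other agents of $S$ have done so. An emptied coalition is never joined. Hence the current coalition arises from the original, possibly empty, one by adding these $q$ agents and adding or removing $i$ and $j$.

For CIS, we must have $q=0$. For CNS, agent $s$ values the original coalition at no more than $0$, and the current one at no more than $2\mu-q\nu$. Thus $q<2\mu/\nu$. In both cases, $\mathrm{OPT}\le2+6\lceil2\mu/\nu\rceil$. ∎

*Proof of Theorem 1.* If $V$ is not hard, combine Theorem 7 with Lemma 1(a). If $V$ is hard, it contains the values needed in Theorem 3, 5, or 6. In Theorem 3, take $n=4p$; as $\tau$ is constant, $\tau\le n/2$ for large $p$. The problem thus has a linear gap, and Lemmas 1 and 2 apply. ∎

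*Proof of Theorem 2.* For CNS-Sym-Altered, use Theorem 4. For CIS-Sym-Altered, use Theorem 3 with $n=4p$. For the other six problems, use Theorems 5 and 6 with the values $\{0,1\}$ and multiply all valuations by $\alpha(n)$. Lemmas 1(a) and 2 finish the proof. ∎

## 8 Conclusion

For a fixed finite set of values, repair after one update either needs only constantly many moves or, unless FPT = W[2], admits no efficient approximation with a sublinear ratio. For the values $\{-\beta(n),0,\alpha(n)\}$, hardness of approximation within $n^{1-\varepsilon}$ holds regardless of the relative sizes of $\alpha$ and $\beta$.

The classification does not cover all value sets that depend on $n$. A concrete open case is the approximability of IS with values $\{-1,n\}$, where the first step of our soundness argument fails.

## A Missing Proofs in Section 5

*Proof of Lemma 1.* We may assume $\kappa\le n$. Use the labels $1,\dots,2n$. Every partition within distance $\kappa$ arises by choosing $\kappa$ distinct agents and giving each a label, possibly her old one. Some label always remains unused and represents the empty coalition.

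(a) There are $n^{O(\kappa)}$ such choices, and stability can be checked in polynomial time. Frank et al. make the same observation.

(b) We use the following result [Flum and Grohe, 2006, Chapter 7]. For each fixed $u$, deciding whether a finite relational structure satisfies a sentence $\exists x_1\cdots\exists x_q\,\forall y_1\cdots\forall y_u\,\psi$, with $\psi$ quantifier-free, is in W[2] when parameterized by the length of the sentence.

Scale $V$ to integers of absolute value at most $\mu$. Let $C_c$ be the possibly empty set of agents with label $c$ in $\pi$. Form a structure whose elements are the agents and the labels. Its relations distinguish agents from labels and record the old labels and the valuations of $G'$. For each agent $y$ and labels $c,c'$, they also record the following quantities in $G'$, with one relation per possible value:

- the value of $C_{c'}$ to $y$ minus that of $C_c$, truncated to $[-2\kappa\mu-1,\,2\kappa\mu+1]$;
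- the numbers of members of $C_c$ who like and who dislike $y$, each truncated at $\kappa+1$.

Relabeling $\kappa$ agents changes the first quantity by at most $2\kappa\mu$ and the others by at most $\kappa$. The exact changes are determined by the old and new labels of these agents and their valuations to and from $y$. So the truncated data determine whether each quantity is positive afterwards.

Quantify existentially over $\kappa$ distinct agents and their new labels, and universally over $y,c,c'$. The condition "if $y$ now has label $c$, then she has no $X$ deviation to $c'$" is a Boolean combination of atoms, computable from $\kappa$ and $V$. The cited result applies with $u=3$.

(c) Test all partitions within distance $j$ and return a closest stable one, if any. Otherwise $\mathrm{OPT}>j$, and the given partition, which has distance at most $n$, is an $(n/j)$-approximation.

For the last claim, scale $V$ to integers. The sum of utilities has absolute value $O(n^2)$. It rises by at least $1$ under a CIS deviation, and under any NS deviation in a symmetric game. Hence $O(n^2)$ deviations lead to an $X$ partition. ∎

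*Proof of Lemma 2.* Let $b_k=t(2k+2)$ be the bound for yes-instances, where $t$ is a constant, and take the stretch $s$ to be an integer. We always choose $p$ larger than $b_k$ and than the polynomial required by the reduction.

Setting $\kappa=b_k$ gives NP-hardness, and W[2]-hardness if the source is Set Cover. For constant $s$, choosing $p\ge b_k^{1/\varepsilon}$ gives item 2 with $c=1/s$.

Put $j=sb_k+1$ and require $p\ge j$. On a yes-instance, an $(n/j)$-approximation returns a stable partition at distance less than $n/s\le p$. On a no-instance, no such partition exists. Checking the output therefore decides $I$. We use this in three ways.

- If $p\ge j^{1/\varepsilon}$, then $n^{1-\varepsilon}\le n/j$. Since $j=O(k^2)$, we can choose $p$ polynomial in $|I|$. So approximation within $n^{1-\varepsilon}$ is NP-hard.
- If $g(p)\ge j$, then $n/g(n)\le n/j$. The least such $p$ is a computable function of $k$. A polynomial-time approximation with a sublinear ratio thus makes the source problem fixed-parameter tractable.
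- If $s$ is constant, then $j=O(k)$. With $p$ polynomial in $|I|$, an algorithm as in item 4 solves Set Cover in time $f'(k)|I|^{o(k)}$, contradicting ETH. ∎

*Proof of Lemma 3.* In both cases, take a variable $x_0$ and the clause $e_0=(x_0)$.

For Set Cover, add variables $x_{i,S}$ for $1\le i\le k$ and $S\in\mathcal S$, and the clauses

$$(\neg x_{i,S}\vee\neg x_{i,S'})\ \text{ for all $i$ and }S\ne S',\qquad\Big(\neg x_0\vee\bigvee_{i}\bigvee_{S\ni u}x_{i,S}\Big)\ \text{ for }u\in U.$$

A satisfying assignment selects at most one set per index, and these sets cover $U$. Conversely, a cover of size at most $k$ gives a satisfying assignment with at most $k+1$ true variables.

For Multicolored Independent Set, add a variable $x_u$ for each vertex $u$, and the clauses

$$(\neg x_u\vee\neg x_w)\ \text{ for each edge }uw,\qquad\Big(\neg x_0\vee\bigvee_{u\in O_i}x_u\Big)\ \text{ for }1\le i\le k.$$

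Satisfying assignments correspond to independent sets meeting every class, and one vertex per class suffices.

In both formulas, every clause other than $e_0$ has a negative literal and is therefore satisfied by $\sigma_0$. ∎
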